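# Factor Group-Sparse Regularization in the Sup Norm: A Grothendieck Inequality with Few Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor group-sparse regularizers (FGSRs) penalize the Euclidean norms of the columns in a matrix factorization. They match Schatten-$p$ norms, and the singular value decomposition minimizes all of them using exactly $r=\operatorname{rank}(X)$ columns. This paper asks what they compute when each column is measured by its largest entry instead. We show that every matrix has one factorization with $2r$ columns that is optimal, up to an absolute constant, for all $0<p\le1$ at once. For $p<1$ the optimal value is comparable to a sum of $p$th powers of singular values, each taken under its own worst reweighting of rows and columns. The theorem behind this extends Grothendieck's inequality to every concave penalty. The extra columns are necessary, and we determine the sharp price of each width between $r$ and $2r$. As an application, the new regularizers attain the minimax rate $(n/N)^{1-p/2}$ for matrix completion from $N$ entries drawn from an arbitrary, unknown distribution.

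## 1 Introduction

Large low-rank recovery problems are usually solved in factored form, with a penalty on the factors. To understand such a method one must know which function of the matrix the penalty computes, and how wide the factors must be to compute it.

**FGSR.** Fan, Ding, Chen and Udell [1] write $X=\sum_{l=1}^d a_lb_l^T$ and relax the number of nonzero columns to a sum of powers of column norms. After balancing the two factors, their Theorems 1 and 2 read

$$
\min_{X=\sum_{l=1}^d a_lb_l^T}\ \sum_{l=1}^d\big(\|a_l\|\,\|b_l\|\big)^p=\sum_{k=1}^r\sigma_k^p(X),\qquad d\ge r=\operatorname{rank}(X),
\tag{1}
$$

for a sequence of exponents $p\le 2/3$ tending to zero. This identity has three features. Its value is spectral, a single factorization (the SVD) is optimal for every $p$, and $d=r$ columns suffice.

**Sup-norm groups.** The relaxation does not single out the Euclidean norm. The other standard group-sparse penalty measures a group by its largest entry [2], which is natural for bounded data such as ratings. Call $\lambda_l=\|a_l\|_\infty\|b_l\|_\infty$ the *sizes* of a factorization and $d$ its *width*. We define the *sup-norm FGSR* by

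$$
F_{p,d}(X):=\min_{X=\sum_{l=1}^d a_lb_l^T}\ \sum_{l=1}^d\lambda_l^p,\qquad 0<p\le1 .
\tag{2}
$$

Rescaling columns shows that minimizing $\sum_l(\|a_l\|_\infty+\|b_l\|_\infty)$ gives $2F_{1/2,d}(X)$. Likewise, minimizing $\sum_l(\frac1q\|a_l\|_\infty^q+\frac\alpha2\|b_l\|_\infty^2)$ gives a fixed multiple of $F_{p,d}(X)$ with $p=2q/(2+q)$. These penalties are still SVD-free, but they are no longer rotation invariant. *Which of the three features of (1) survive?*

**Max norm and Grothendieck's inequality.** The value is understood when $p=1$ and the width is unlimited. The max norm [3] is the least value of $\max_i\|x_i\|\max_j\|y_j\|$ over representations $X_{ij}=\langle x_i,y_j\rangle$. For probability vectors $\mu,\nu$ put
$$X_{\mu\nu}=\operatorname{diag}(\mu)^{1/2}X\operatorname{diag}(\nu)^{1/2}.$$
Then

$$
\max_{\mu,\nu}\|X_{\mu\nu}\|_*=\|X\|_{\max}\le\inf_dF_{1,d}(X)\le K_G\|X\|_{\max}.
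\tag{3}
$$

The equality is in [4], and the last bound is Grothendieck's inequality [5]. Foygel, Srebro and Salakhutdinov [6] extend (3) to restricted sets of weights. Bach, Mairal and Ponce [7] treat general column norms. Both works concern $p=1$ and unlimited width.

**Smaller exponents and fewer columns.** For $p<1$ and unlimited width, (2) is the $p$th power of Grothendieck's $p$-projective tensor quasi-norm. Aleksandrov and Peller [8] study it as a sufficient condition for being a Schur multiplier of the Schatten class $S_p$. We know of no earlier two-sided spectral description of it.

Pełczyński and Tomczak-Jaegermann [9] study the length of nuclear representations in general Banach spaces. Grothendieck's inequality can be derived from Kashin's orthogonal splitting [10, Ch. 7], so we regard (3) with $O(r)$ columns as classical. We know of no earlier sharp result for widths close to $r$.

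**Results and contributions.**

- We prove that one factorization of width $2r$ is optimal, up to an absolute constant, for every concave penalty of the sizes. This gives a spectral formula for (2).
- We show that the direct analogue of (3) for $p<1$ fails by a factor of order exactly $(\log r)^p$.
- We find the order of the Grothendieck constant at every width $r\le d\le2r$, for dimensions $n\gtrsim r^3$. In particular, sup-norm FGSRs are not rank-revealing.
- We bound the error of matrix completion with these regularizers under every sampling distribution, without logarithmic factors.

**Notation.** Matrices are real and $m\times n$, with $m\le n$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Proofs are collected in the supplement after the references.

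## 2 Sup-norm FGSRs match worst-case singular values

For $\tau>0$ define
$$
\Phi_X(\tau):=\max_{\mu,\nu}\sum_k\min\{\sigma_k(X_{\mu\nu}),\tau\}.
$$
This equals $\tau\operatorname{rank}(X)$ for small $\tau$ and $\|X\|_{\max}$ for large $\tau$.

**Theorem 1.** *Let $X$ have rank $r$. Every factorization of $X$, of any width, satisfies*
$$\sum_l\min\{\lambda_l,\tau\}\ge\Phi_X(\tau)\quad\text{for all }\tau>0 .$$
*There is a factorization of width at most $2r$ that satisfies*
$$\sum_l\min\{\lambda_l,\tau\}\le C\,\Phi_X(\tau)\quad\text{for all }\tau>0 .$$

Taking $\tau$ large recovers Grothendieck's inequality, apart from the value of its constant. To obtain the counterpart of (1), define the *worst-case singular values*
$$\bar\sigma_k(X):=\max_{\mu,\nu}\sigma_k(X_{\mu\nu}).$$

**Corollary 1.** *For $0<p<1$ and $d\ge2r$,*
$$
(1-p)\sum_{k=1}^r\bar\sigma_k^p(X)\ \le\ F_{p,d}(X)\ \le\ C\sum_{k=1}^r\bar\sigma_k^p(X).
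\tag{4}
$$

For the exponents $p\le2/3$ used in [1], both constants are absolute. Theorem 1 has three further consequences.

- **One factorization serves every penalty.** Let $g$ be concave and nondecreasing with $g(0)=0$. On any finite set, $g$ agrees with a nonnegative combination of the functions $\min\{\cdot,\tau\}$. Hence the factorization in Theorem 1 minimizes $\sum_lg(\lambda_l)$ within the factor $C$, for all such $g$ at once.
- **Width beyond $2r$ hardly matters.** For every $p$ and every $d\ge 2r$, we have $F_{p,d}\le F_{p,2r}\le CF_{p,d}$.
- **The profile $\Phi_X$ is given by convex programs.** For positive weights, the sum defining $\Phi_X(\tau)$ is the minimum of $\tau\operatorname{rank}(H)+\frac12\sum_i\mu_i\|x_i\|^2+\frac12\sum_j\nu_j\|y_j\|^2$ over all representations $X_{ij}=H_{ij}+\langle x_i,y_j\rangle$. It is therefore concave in $(\mu,\nu)$.

In (4), each singular value gets its own weights. In view of (3), one might expect a single pair of weights to suffice. That would make $F_{p,d}$ comparable to the worst reweighted Euclidean FGSR,
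$$G_p(X):=\max_{\mu,\nu}\sum_k\sigma_k^p(X_{\mu\nu}),$$
which is the $p$th power of the Schur multiplier quasi-norm studied in [8]. The next result gives the exact order of the loss.

**Corollary 2.** *For $0<p<1$ and $d\ge2r$,*
$$G_p(X)\le F_{p,d}(X)\le C(\log 2r)^p\,G_p(X).$$
*For each $r$, some matrix of rank $r$ has $F_{p,d}\ge(1-p)(\log r)^pG_p$ at every width.*

The matrix in the last statement is diagonal, and diagonal Schur multipliers were already described in [11]. The new part is the matching upper bound.

## 3 Toward factors with exactly $r$ columns

Theorem 1 uses twice as many columns as (1). This section measures the cost of using fewer. For $r\le d\le2r$ put
$$
s=d-r+1,\qquad L=\min\{r,\log(en)\},\qquad K=\min\Big\{L,\ \Big(1+\frac Ls\Big)\log\frac{ed}{s}\Big\}.
$$

**Theorem 2.**

*(a) For $r\le d\le 2r$, every matrix $X$ of rank $r$ has a factorization of width $d$ whose sizes are all at most $CK\|X\|_{\max}/r$.*

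*(b) There is an absolute constant $C_0$ with the following property. If $n\ge C_0r^3$, there is an $n\times n$ matrix $X$ of rank $r$ with $\|X\|_{\max}=1$ such that, for every $r\le d\le2r$, each factorization of width $d$ has at least $r/3$ sizes that are at least $cK/r$.*

Thus, among $n\times n$ matrices with $n\ge C_0r^3$,
$$
\sup_{\operatorname{rank}(X)=r}\frac{F_{p,d}(X)}{\|X\|_{\max}^p}\asymp r^{1-p}K^p
$$
uniformly in $0<p\le1$. The case $p=1$ says that $K$ is the order of the Grothendieck constant at width $d$. With $1/r\le\varepsilon\le1$, the main regimes are these:

| Width | Dimension | Order of $K$ |
|---|---|---|
| $d=r$ | any | $\min\{r,\log (en)\}$ |
| $d=(1+\varepsilon)r$ | $\log n\le\varepsilon r$ | $\log(e/\varepsilon)$ |
| $d=(1+\varepsilon)r$ | $\log n\ge r$ | $\min\{r,\varepsilon^{-1}\log(e/\varepsilon)\}$ |

Any fixed proportion of spare columns gives a bounded constant, and a vanishing proportion does not. As a result, the third feature of (1) is lost.

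**Corollary 3.** *Fix $0<p\le1$. There is $c_p>0$ such that, for all large $r$ and all $d\ge2r$, every minimizer in (2) for the matrix of Theorem 2(b) has at least $(1+c_p)r$ nonzero terms.*

## 4 Application to matrix completion under arbitrary sampling

Draw positions $(i_t,j_t)$, $t=1,\dots,N$, independently from an unknown distribution $\Pi$. We observe $Y_t=M_{i_tj_t}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\epsilon^2)$ variables, independent of the positions. Choose units so that $\|M\|_\infty\le1$ and $\epsilon\le1$. Write
$$\operatorname{err}(X)=\frac1N\sum_t(Y_t-X_{i_tj_t})^2,\qquad \|W\|_\Pi^2=\sum_{i,j}\Pi_{ij}W_{ij}^2,$$
and let $[X]$ be $X$ with its entries clipped to $[-1,1]$. Consider the problem

$$
\underset{a_l,\,b_l}{\text{minimize}}\quad\operatorname{err}\Big(\sum_{l=1}^da_lb_l^T\Big)+\gamma\sum_{l=1}^d\lambda_l^p,\qquad\gamma=\frac{75}{p}\Big(\frac nN\Big)^{1-p/2}.
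\tag{5}
$$

### 4.1 Error at any pair of factors

Problem (5) is nonconvex, so we first give a bound that applies wherever an algorithm stops.

**Theorem 3.** *With probability at least $1-\delta$, for all $0<p\le1$ and all factorizations $X=\sum_la_lb_l^T$ of any width,*
$$
\|[X]-M\|_\Pi^2\le8\Big(\operatorname{err}(X)+\gamma\sum_l\lambda_l^p-\operatorname{err}(M)\Big)+\frac{48\log(4/\delta)}N .
$$

### 4.2 Error at a minimizer

Let $d\ge2\operatorname{rank}(M)$. At a minimizer $\hat X$ of (5), the bracket in Theorem 3 is at most $\gamma F_{p,d}(M)$. For $p<1$, Corollary 1 then gives
$$
\|[\hat X]-M\|_\Pi^2\le\frac Cp\Big(\frac nN\Big)^{1-p/2}\sum_k\bar\sigma_k^p(M)+\frac{48\log(4/\delta)}N .
\tag{6}
$$
For fixed $p$, this rate cannot be improved.

**Proposition 1.** *Let $\epsilon=1$, $k\le m$ and $kn\le N$, and put $R=Ck(n/N)^{p/2}$ for a suitable absolute constant $C$. There is a distribution $\Pi$ under which every estimator has worst-case expected squared error at least $cR(n/N)^{1-p/2}$ on the class $\{\|M\|_\infty\le1,\ F_{p,2k}(M)\le R\}$.*

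For $p=1$, Theorems 1 and 3 give the max norm rate $\|M\|_{\max}\sqrt{n/N}$ of Cai and Zhou [12]. Theorem 3 of [1] has the exponent $1-p/2$, but it assumes uniform sampling, carries a logarithm, and depends on the largest entry of the estimator. Bound (6) needs none of these. In exchange, its singular values are taken under the worst weights rather than uniform ones. Ledent and Alves [13] treat Schatten-$p$ constraints under arbitrary sampling for Lipschitz losses. Their sample size is nearly linear in $n$ once the penalty is reweighted by the sampling marginals, which (5) does not use.

## 5 Conclusion

Two features of the Euclidean FGSR survive the passage to the sup norm, up to constants: the value is spectral, and one factorization serves every exponent. The third does not. Spare columns are needed, and Theorem 2 gives their sharp value.

We have not shown that a local method minimizes (5). The optimal constant at width near $r$ also remains open when $n$ is close to $r$, a range not covered by Theorem 2(b).

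# Supplement

## A Known tools

For a subspace $E$, write $\operatorname{dist}(z,E)=\min_{v\in E}\|z-v\|_\infty$.

**Fact 1** (Kashin [14], Garnaev and Gluskin [15]; see [16, Chs. 9–10]). *For $1\le t<d$, let $w=\min\{1,\sqrt{\log(ed/t)/t}\}$.*

*(i) With probability at least $3/4$, a uniformly random $t$-dimensional subspace $E\subset\mathbb R^d$ satisfies $\operatorname{dist}(z,E)\le Cw\|z\|$ for all $z$.*

*(ii) For every subspace $E$ of dimension at most $t$, some unit vector $z$ has $\operatorname{dist}(z,E)\ge cw$.*

**Fact 2** (restricted invertibility, in the form of [17]). *An orthogonal projection of rank $h$ on $\mathbb R^d$ has a principal submatrix of order at least $\lfloor h/4\rfloor$ whose eigenvalues are all at least $h/(4d)$.*

We also use concentration on the sphere. If $z$ is uniform on a centered sphere of radius at most one in $\mathbb R^d$, then $\Pr(|z_1|>u)\le2e^{-du^2/2}$. For 1-Lipschitz $f$, also $\Pr(f(z)>\mathbb Ef(z)+u)\le2e^{-cdu^2}$.

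## B Proof of Theorem 2(a)

Scale so that $\|X\|_{\max}=1$, and write $X_{ij}=\langle x_i,y_j\rangle$ with vectors of norm at most one. Project the $x_i$ onto the span of the $y_j$, and then project the $y_j$ onto the span of the new $x_i$. Inner products are preserved. Both families now span the same space, which must have dimension $r$.

It suffices to find vectors in $\mathbb R^d$ that represent $X$ and have all coordinates bounded by $C\sqrt{K/d}$. These vectors are the rows of the two factors.

Let $t=\lfloor(s-1)/2\rfloor$. Choose mutually orthogonal subspaces $E_0,E_1,E_2\subset\mathbb R^d$ of dimensions $r,t,t$. Place the vectors in $E_0$, and apply one uniformly random orthogonal map to the whole configuration.

*The bound $L$.* There are at most $2nd\le4n^2$ coordinates in all. By a union bound, some rotation makes all of them at most $C\sqrt{\log(en)/d}$ in absolute value. They are also at most $1\le\sqrt{2r/d}$. This gives the bound $C\sqrt{L/d}$. If $s\le2$, then $K\ge L/2$ and we are done.

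*The second bound.* Let $s\ge3$, so that $t\ge s/4$. Put $\theta^2=2\log(ed/s)/d$, and let $f(z)$ be the Euclidean distance from $z$ to $[-\theta,\theta]^d$. Each rotated vector $z$ satisfies
$$
\mathbb Ef(z)^2=d\int_0^\infty2u\Pr(|z_1|>\theta+u)\,du\le4e^{-d\theta^2/2}\le\frac{2s}d .
$$
Use concentration, a union bound, and the trivial estimate $f(z)\le1\le\sqrt{2r/d}$. With probability at least $3/4$, all the vectors satisfy $f(z)\le C\sqrt{(s+L)/d}$. With positive probability this event occurs and Fact 1(i) holds for both $E_1$ and $E_2$. Fix such a rotation.

Write $x_i$ as a point of $[-\theta,\theta]^d$ plus a vector of norm $f(x_i)$, and apply Fact 1(i) to the latter. This gives $x_i'\in E_1$ with
$$
\|x_i-x_i'\|_\infty\le\theta+C\sqrt{\frac{\log(ed/s)}s}\sqrt{\frac{s+L}d}\le C\sqrt{\frac{(1+L/s)\log(ed/s)}d}.
$$
Choose $y_j'\in E_2$ in the same way. Orthogonality gives $\langle x_i-x_i',y_j-y_j'\rangle=X_{ij}$, as in the classical use of Kashin's splitting [10]. ∎

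At width $\lceil4r/3\rceil$, the quantity $K$ is bounded by an absolute constant. So every matrix $Y$ of rank $k$ has a factorization of width $\lceil4k/3\rceil\le2k$ with

$$
\sum_l\min\{\lambda_l,\tau\}\le C\min\{k\tau,\|Y\|_{\max}\}\quad\text{for all }\tau>0 .
\tag{7}
$$

## C Proofs of Theorem 1 and Corollaries 1 and 2

Assume $X\ne0$, and write $\Phi=\Phi_X$ and $\rho(\tau)=\Phi(\tau)/\tau$.

**The lower bound in Theorem 1.** Suppose exactly $h$ sizes exceed $\tau$, and let $T$ be the sum of the other terms. Then $\operatorname{rank}(X-T)\le h$, and $\|(a_lb_l^T)_{\mu\nu}\|_*\le\lambda_l$. By Weyl's inequalities,
$$
\sum_k\min\{\sigma_k(X_{\mu\nu}),\tau\}\le h\tau+\|T_{\mu\nu}\|_*\le\sum_l\min\{\lambda_l,\tau\}.
$$

For the upper bound we first treat a single $\tau$, by a change of density in the spirit of Lewis [18].

**Lemma 1.** *For each $\tau>0$ there is a splitting $X=H+T$ with $\operatorname{rank}(H)\le\rho(\tau)$ and $\|T\|_{\max}\le2\Phi(\tau)$.*

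*Proof.* Given weights $\mu,\nu$, take an SVD $X_{\mu\nu}=U\Sigma V^T$ and set
$$
u_i=\sum_kU_{ik}^2\min\{\sigma_k,\tau\},\qquad v_j=\sum_kV_{jk}^2\min\{\sigma_k,\tau\}.
$$
These are diagonal entries of continuous matrix functions of $X_{\mu\nu}X_{\mu\nu}^T$ and $X_{\mu\nu}^TX_{\mu\nu}$. They therefore depend continuously on $(\mu,\nu)$. The two families have the same sum $\phi\le\Phi(\tau)$. By Brouwer's theorem there are weights with
$$
\mu_i=\frac{u_i+\Phi(\tau)/m}{\phi+\Phi(\tau)},\qquad\nu_j=\frac{v_j+\Phi(\tau)/n}{\phi+\Phi(\tau)} .
$$
These weights are positive and satisfy $u_i/\mu_i\le2\Phi(\tau)$ and $v_j/\nu_j\le2\Phi(\tau)$.

Define $H$ by letting $H_{\mu\nu}$ be the part of the SVD with $\sigma_k>\tau$. Its rank is at most $\phi/\tau\le\rho(\tau)$. The remainder has entries $T_{ij}=\langle x_i,y_j\rangle$, where
$$
x_i=\big(U_{ik}\sqrt{\sigma_k/\mu_i}\big)_{\sigma_k\le\tau},\qquad y_j=\big(V_{jk}\sqrt{\sigma_k/\nu_j}\big)_{\sigma_k\le\tau}.
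$$
Finally, $\|x_i\|^2\le u_i/\mu_i$ and $\|y_j\|^2\le v_j/\nu_j$. ∎

**The upper bound in Theorem 1.** We join these splittings along a sparse sequence of scales, a device from real interpolation theory [19].

*Choice of scales.* The function $\Phi$ is nondecreasing and bounded, and $\rho$ is nonincreasing. Hence both are continuous. Moreover, $\rho$ decreases from $r$ to $0$.

Choose $\tau_0$ with $\rho(\tau_0)=r/16$, and write $\Phi_j=\Phi(\tau_j)$ and $\rho_j=\rho(\tau_j)$. Given $\tau_j$, let $\tau_{j+1}$ be the least $\tau$ such that
$$\Phi(\tau)\ge2\Phi_j\quad\text{and}\quad\rho(\tau)\le\rho_j/2 .$$
By continuity,

$$
\Phi_{j+1}=2\Phi_j\quad\text{or}\quad\rho_j=2\rho_{j+1}.
\tag{8}
$$

Since $\Phi$ is bounded, the process stops at some $\tau_J$. Since $\rho\to0$, stopping means that $\Phi<2\Phi_J$ everywhere. Put $\Phi_{J+1}=2\Phi_J$. Then $\|X\|_{\max}\le\Phi_{J+1}$ by the equality in (3), and the first alternative in (8) holds for $j=J$.

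*The factorization.* Let $X=H_j+T_j$ be the splitting of Lemma 1 at $\tau_j$. Set $H_{J+1}=0$ and $T_{J+1}=X$. Then
$$
X=T_0+\sum_{j=0}^JY_j,\qquad Y_j=H_j-H_{j+1}=T_{j+1}-T_j,
$$
with $\operatorname{rank}(Y_j)\le2\rho_j$ and $\|Y_j\|_{\max}\le3\Phi_{j+1}$. Factor $T_0$ and each $Y_j$ as in (7).

The $Y_j$ use at most $4\sum_j\rho_j\le r/2$ columns, so at least $3r/2$ of the $2r$ columns remain. This integer is at least $\frac43\operatorname{rank}(T_0)$, because $\operatorname{rank}(T_0)\le17r/16$. Hence the total width is at most $2r$.

*Its cost.* By (7) and then (8),
$$
\sum_l\min\{\lambda_l,\tau\}\le C\min\{\rho_0\tau,\Phi_0\}+C\sum_{j=0}^J\min\{\rho_j\tau,\Phi_{j+1}\}\le C\sum_{j=0}^J\min\{\rho_j\tau,\Phi_j\}.
$$
At each step $\Phi_j$ at least doubles and $\rho_j$ at least halves. So the last sum is at most
$$
\sum_{\tau_j\le\tau}\Phi_j+\tau\sum_{\tau_j>\tau}\rho_j\le2\Phi(\tau)+2\tau\rho(\tau)=4\Phi(\tau).\qquad∎
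$$

**Proof of Corollary 1.** Let $h(\tau)$ be the number of $k$ with $\bar\sigma_k\ge\tau$. If $h(\tau)\ge1$, the weights attaining $\bar\sigma_{h(\tau)}$ give at least $h(\tau)$ singular values that are at least $\tau$. Therefore
$$\tau h(\tau)\le\Phi(\tau)\le\sum_k\min\{\bar\sigma_k,\tau\}.$$
Combine this with Theorem 1 and integrate, using

$$
x^p=p(1-p)\int_0^\infty\min\{x,\tau\}\,\tau^{p-2}\,d\tau,\qquad\sum_k\bar\sigma_k^p=p\int_0^\infty h(\tau)\,\tau^{p-1}\,d\tau .
\tag{9}
$$

This proves (4). The lower bound holds at every width. ∎

**Proof of Corollary 2.** The lower bound of Theorem 1 and (9) give $G_p\le F_{p,d}$.

Let $J=\lfloor\log_2r\rfloor+1$. For $0\le j<J$ take weights $(\mu^j,\nu^j)$ attaining $\bar\sigma_{2^j}$, and let $(\mu,\nu)$ be their average. Then $X_{\mu^j\nu^j}=D_1X_{\mu\nu}D_2$ for diagonal matrices of operator norm at most $\sqrt J$. Hence $\bar\sigma_{2^j}\le J\sigma_{2^j}(X_{\mu\nu})$, and
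$$
\sum_k\bar\sigma_k^p\le\sum_j2^j\bar\sigma_{2^j}^p\le J^p\sum_j2^j\sigma_{2^j}^p(X_{\mu\nu})\le2J^pG_p(X).
$$
Now apply (4).

For the example, take $X=\operatorname{diag}(k^{1-1/p})_{k\le r}$ and put $\mathcal H=\sum_{k\le r}1/k$. Uniform weights on the first $k$ indices give $\bar\sigma_k\ge k^{-1/p}$, so $F_{p,d}\ge(1-p)\mathcal H$. Hölder's inequality and $\sum_k\sqrt{\mu_k\nu_k}\le1$ give $G_p\le\mathcal H^{1-p}$. The ratio is at least $(1-p)\mathcal H^p\ge(1-p)(\log r)^p$. ∎

## D Proofs of Theorem 2(b) and Corollary 3

The extremal matrix is the Gram matrix of the following family.

**Lemma 2.** *If $n\ge C_0r^3$, there is a family $\mathcal X$ of $n$ unit vectors in $\mathbb R^r$, containing $e_1,\dots,e_r$, with the following property. Suppose that $r\le d\le2r$, that $P\in[-1,1]^{d\times r}$, that $E\subset\mathbb R^d$ is a subspace, and that*

$$
\operatorname{dist}(Px,E)\le1\quad\text{for all }x\in\mathcal X .
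\tag{10}
$$

*Then:*

*(i) $\operatorname{dist}(Pz,E)\le1$ whenever $\|z\|\le c\sqrt{L/r}$;*

*(ii) $\operatorname{dist}(Pz,E)\le3$ with probability at least $1/2$, for $z$ uniform on the unit sphere.*

*Proof.* Let $b=\max\{1,\lfloor L/4\rfloor\}$, so that $b\ge L/8$. Split the coordinates into $\lceil r/b\rceil$ blocks of size at most $b$. Put into $\mathcal X$ the basis vectors and, for each block, a $\frac12$-net of its unit sphere with at most $5^b$ points. This uses at most $r+5r\sqrt n\le n/2$ vectors when $C_0$ is large.

Every unit vector has a block of norm at least $\sqrt{b/(2r)}$. It therefore has inner product at least $\frac12\sqrt{b/(2r)}$ with some net point. So the convex hull of $\mathcal X$ contains the centered ball of that radius, and (i) follows by convexity.

Draw the remaining vectors independently and uniformly from the sphere. Let $\pi_E$ be the orthogonal projection onto $E$. For each $d$, divide the pairs $(P,E)$ into cells within which every entry of $P$ and of $\pi_E$ varies by at most $1/(4d^2)$. At most $\exp(Cr^2\log2r)$ cells are needed in total.

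For a unit vector $z$, the quantity $\operatorname{dist}(Pz,E)$ varies by at most $1$ within a cell. Indeed, a nearest point $v\in E$ has $\|v\|_\infty\le2\|Pz\|_\infty\le2\sqrt r$, so $\|v\|\le2d$. For another pair $(P',E')$ in the same cell, this gives $\|\pi_{E'}v-v\|\le\frac12$. Also $\|(P-P')z\|\le\frac12$.

Choose a representative of each cell. Call it *small* if the set $\{z:\operatorname{dist}(Pz,E)\le2\}$ has spherical measure below $1/2$. For a small representative, all the random vectors lie in this set with probability at most $2^{-n/2}$. When $C_0$ is large, a union bound gives a choice of vectors for which this happens for no small representative.

If $(P,E)$ satisfies (10), then all of $\mathcal X$ lies in the set of its representative. That representative is therefore not small, and (ii) follows. ∎

**Proof of Theorem 2(b).** Let $X=(\langle x,y\rangle)_{x,y\in\mathcal X}$. It has rank $r$ and max norm $1$. A factorization of width $d$ can be written as
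$$
\langle x,y\rangle=a(x)^T\Lambda\,b(y),\qquad a(x),b(y)\in[-1,1]^d,\qquad\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d).
$$
Put $h=\lceil r/3\rceil$. We must show that $\lambda_h\ge cK/r$.

*Step 1: many spare columns.* Restrict the factorization to the submatrix $I_r$ indexed by the basis vectors, and remove its first $h-1$ terms. What remains has nuclear norm at least $r-h+1\ge2r/3$ and at most $rd\lambda_h$. Hence $\lambda_h\ge1/(3r)$.

Let $c_1$ be a small absolute constant. If $s>c_1r$, then $K$ is bounded by an absolute constant and we are done. From now on, assume $s\le c_1r$. In particular, $r\ge1/c_1$.

*Step 2: each factor is linear modulo a small subspace.* Let
$$P=[a(e_1),\dots,a(e_r)],\qquad Q=[b(e_1),\dots,b(e_r)].$$
Then $Q^T\Lambda P=I_r$, and $Q^T\Lambda a(x)=x$ for all $x\in\mathcal X$. Thus $a(x)-Px$ lies in $E=\ker(Q^T\Lambda)$, which has dimension $d-r<s$. So (10) holds.

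Put $\sigma=\sigma_h(P)>0$. Then $PP^T\succeq\sigma^2\pi$ for an orthogonal projection $\pi$ of rank $h$, and $h/(4d)\ge1/24$. By Fact 2 there is a set $S$ of $t\ge r/13$ rows with

$$
P_SP_S^T\succeq(\sigma/5)^2I .
\tag{11}
$$

Let $E_S$ be the coordinate projection of $E$ to $\mathbb R^S$. Restricting to $S$ does not increase distances. For small $c_1$, the ratio $t/s$ is large and $\log(et/s)\ge\frac12\log(ed/s)$.

*Step 3: a worst-case direction.* By (11) and Lemma 2(i), every vector in $\mathbb R^S$ of norm at most $c\sigma\sqrt{L/r}$ is within distance $1$ of $E_S$. Fact 1(ii) gives

$$
\sigma^2\min\Big\{L,\ \frac Ls\log\frac{ed}s\Big\}\le Cr .
\tag{12}
$$

*Step 4: a typical direction.* Let $g$ be a standard Gaussian vector in $\mathbb R^r$. Since $\Pr(\|g\|>2\sqrt r)\le1/4$, Lemma 2(ii) gives
$$\Pr\big(\operatorname{dist}(P_Sg,E_S)\le6\sqrt r\big)\ge\tfrac14 .$$
By (11), $P_Sg$ is distributed as $(\sigma/5)(g'+w)$, where $g'$ is standard Gaussian in $\mathbb R^S$ and $w$ is independent of $g'$. Put $\theta=30\sqrt r/\sigma$. For some fixed $w$, the polytope
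$$\{v\in E_S:\|g'+w-v\|_\infty\le\theta\}$$
is then nonempty with probability at least $1/4$.

We bound this probability from above. Estimates of this type are known from the theory of average widths [20]. Let $k=\dim E_S<s$. A nonempty bounded polytope has a vertex. Here a vertex is the unique solution in $E_S$ of $k$ equations of the form $v_i=g_i'+w_i\pm\theta$. There are at most $2^k\binom tk\le(2et/s)^s$ choices of indices and signs.

Fix one choice and condition on those $k$ coordinates of $g'$. This determines $v$. Each of the other $t-k\ge t/2$ coordinates of $g'$ must then fall in a given interval of length $2\theta$. These events are independent, and each has probability at most $\Pr(|g_1|\le\theta)\le1-\frac12e^{-\theta^2}$. Therefore
$$
\frac14\le\Big(\frac{2et}s\Big)^s\exp\Big(-\frac t4e^{-\theta^2}\Big),\qquad\text{so}\qquad e^{\theta^2}\ge\frac{t/s}{4\log(8et/s)} .
$$
Since $t/s$ is large, $\theta^2\ge c\log(ed/s)$. That is,

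$$
\sigma^2\log\frac{ed}s\le Cr .
\tag{13}
$$

*Step 5: conclusion.* The coefficients of $\sigma^2$ in (12) and (13) sum to at least $K$. Hence $\sigma_h(P)^2\le Cr/K$. The same bound holds for $Q$ by symmetry. Since $3h-2\le r$, the product inequality for singular values gives
$$
1=\sigma_{3h-2}(Q^T\Lambda P)\le\sigma_h(Q)\,\lambda_h\,\sigma_h(P)\le Cr\lambda_h/K .\qquad∎
$$

**Proof of Corollary 3.** Suppose a minimizer has $d'\le2r$ nonzero terms, and let $s'$ and $K'$ correspond to the width $d'$. Theorem 2(b) at width $d'$ and Theorem 2(a) at width $2r$ give
$$\frac r3\Big(\frac{cK'}r\Big)^p\le F_{p,d}(X)\le2r\Big(\frac Cr\Big)^p .$$
Thus $K'\le C6^{1/p}$. Since $L\ge\log r$, for large $r$ this forces $\log(ed'/s')\le C6^{1/p}$. So $s'=d'-r+1$ is at least a positive multiple of $r$, with the multiple depending only on $p$. ∎

## E Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** We combine Maurey's sampling argument with a variable-length code, in the manner of [21]. Put $\tau=\sqrt{n/N}$.

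*The code.* An *atom of level* $k\ge1$ is a matrix $k\tau uv^T$, where $u$ and $v$ have entries in $\frac1k\mathbb Z\cap[-1,1]$. Give it the cost $4n\log(2k+1)$. There are at most $(2k+1)^{2n}$ atoms of level $k$. So the sum of $e^{-\operatorname{cost}}$ over all atoms is at most $\sum_{k\ge1}(2k+1)^{-2}<\frac12$.

Let $Z$ range over finite lists of atoms. We add their costs and also write $Z$ for their sum. Then $\sum_Ze^{-\operatorname{cost}(Z)}\le2$.

*Two uniform inequalities.* Let $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ be the norm and inner product obtained by averaging over the sample. For a fixed matrix $W$,
$$
\mathbb E\exp\Big(\tfrac N2\langle\xi,W\rangle_N-\tfrac N8\|W\|_N^2\Big)\le1 .
$$
If $\|W\|_\infty\le2$, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ also gives
$$
\mathbb E\exp\Big(\tfrac N8\|W\|_\Pi^2-\tfrac N4\|W\|_N^2\Big)\le1 .
$$
Apply these to $Z-M$ and $[Z]-M$ respectively. Put $\eta(Z)=(\operatorname{cost}(Z)+\log(4/\delta))/N$. Clipping does not increase entrywise distances to $M$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $Z$ satisfies

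$$
2\langle\xi,Z-M\rangle_N\le\tfrac12\|Z-M\|_N^2+4\eta(Z),\qquad\|[Z]-M\|_\Pi^2\le2\|Z-M\|_N^2+8\eta(Z).
\tag{14}
$$

Fix a sample on which (14) holds.

*Unbiased rounding.* Take any factorization of any matrix $X$. Write each nonzero term as $\lambda ab^T$ with $\|a\|_\infty=\|b\|_\infty=1$. Replace the terms independently, as follows.

- If $\lambda\ge\tau$, put $k=\lceil\lambda/\tau\rceil$. Round the entries of $\lambda a/(k\tau)$ and of $b$ to neighboring points of $\frac1k\mathbb Z$, independently and without bias. The resulting atom of level $k$ has entrywise variance at most $\tau^2/2$.
- If $\lambda<\tau$, round $a$ and $b$ in the same way with $k=1$, and keep the resulting atom with probability $\lambda/\tau$. The entrywise variance is at most $\lambda\tau$.

In both cases the replacement has mean $\lambda ab^T$. Its entrywise variance is at most $2\tau^2\log(1+\lambda/\tau)$, and its expected cost is at most $12n\log(1+\lambda/\tau)$.

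Let $\Psi=\sum_l\log(1+\lambda_l/\tau)$. We have built a random list $Z$ with
$$
\mathbb EZ=X,\qquad\operatorname{Var}Z_{ij}\le V:=2\tau^2\Psi,\qquad\mathbb E\eta(Z)\le\bar\eta:=12\tau^2\Psi+\frac{\log(4/\delta)}N .
$$

*Averaging.* Put
$$D=\operatorname{err}(X)-\operatorname{err}(M)=\|X-M\|_N^2-2\langle\xi,X-M\rangle_N .$$
Averaging the first inequality in (14) over $Z$ gives $\|X-M\|_N^2\le2D+V+8\bar\eta$. Clipping is 1-Lipschitz, so the second inequality gives
$$
\|[X]-M\|_\Pi^2\le2\,\mathbb E\|[Z]-M\|_\Pi^2+2V\le4\|X-M\|_N^2+6V+16\bar\eta\le8D+10V+48\bar\eta .
$$
The right side equals $8D+596\tau^2\Psi+48\log(4/\delta)/N$. Finally, $\log(1+x)\le x^p/p$ implies $596\tau^2\Psi\le8\gamma\sum_l\lambda_l^p$. ∎

**Proof of Proposition 1.** We use Assouad's method. Let $\Pi$ be uniform on the entries of the first $k$ rows. Let $M$ have independent, uniformly signed entries $\pm\sqrt{kn/N}$ in those rows, and zeros elsewhere. Then $\|M\|_\infty\le1$, $\operatorname{rank}(M)\le k$ and $\|M\|_{\max}\le k\sqrt{n/N}$. Theorem 2(a) gives $F_{p,2k}(M)\le R$.

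Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2$. By the Bretagnolle–Huber inequality, any estimator gets each sign wrong with probability at least $e^{-2}/4$. Each wrong sign adds at least $1/N$ to the squared error. The expected error is therefore at least $e^{-2}kn/(4N)$, which is a constant multiple of $R(n/N)^{1-p/2}$. ∎
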